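# The Inconsistent Case of Haugazeau's Method for Polyhedra: A Gap in the Escape Rate and an Undecidable Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

On an inconsistent feasibility problem, Haugazeau's method either stops or escapes to infinity. For finitely many polyhedra in a Euclidean space, visited with bounded delays and with relaxations bounded away from zero, we show that the escape is either of exact order $\sqrt n$ or at least exponential. For the periodic unrelaxed method, $x_n/\sqrt n$ converges in the slow case and we compute the norm of its limit. We then show that no algorithm can separate any two of the three outcomes, even for two rational polyhedra or for rational half-spaces.

**AMS subject classification.** Primary: 65K10, 90C25; secondary: 03D35, 47H09.

**Key words.** Convex feasibility, escape rate, Haugazeau, inconsistent problem, polyhedron, projection, register machine, undecidability.

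## 1 Introduction

Let $S_1,\dots,S_m$ be nonempty closed convex sets, with projectors $P_1,\dots,P_m$ and intersection $S$, in a real Hilbert space $\mathcal H$. Write $H(x,y)=\{u\mid\langle u-y\mid x-y\rangle\le0\}$ and let $Q(x,y,z)$ be the projection of $x$ onto $H(x,y)\cap H(y,z)$. In 1968, Haugazeau [7] showed that, if $S\neq\varnothing$, the iterates

$$x_{n+1}=Q\big(x_0,x_n,P_{(n\bmod m)+1}x_n\big)\tag{1.1}$$

converge strongly to $P_Sx_0$. Bauschke and Combettes [2] turned this device into a general weak-to-strong convergence principle. It covers in particular the algorithm

$$x_{n+1}=Q\big(x_0,x_n,x_n+\lambda_n(P_{\mathrm i(n)}x_n-x_n)\big),\qquad 0<\varepsilon\le\lambda_n\le1,\tag{1.2}$$

where, for some integer $M$, any $M$ consecutive values of $\mathrm i(n)$ include all of $1,\dots,m$. The algorithm terminates if the two half-spaces defining $Q$ are disjoint. They also described the inconsistent case.

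**Fact 1.1** [2, Prop. 3.4 and Thm. 5.3] *Along an orbit of (1.2), $\|x_n-x_0\|$ is nondecreasing. If $S=\varnothing$, then either the algorithm terminates or $\|x_n\|\to+\infty$.*

Two improvements suggest themselves. The first is a rate of escape. This rate measures how quickly inconsistency is detected, since iteration $n$ certifies that no solution lies at distance less than $\|x_n-x_0\|$ from $x_0$. The second is a criterion telling which alternative occurs. For the analogous methods driven by a single maximal monotone or nonexpansive operator, termination never occurs [2, Cor. 6.2 and 6.6], [15]. For several sets the matter is left undecided in [2].

The purpose of this paper is to determine how far these improvements can go for polyhedra. We prove that an infinite orbit of (1.2) is either *slow*, of exact order $\sqrt n$, or *fast*, that is, at least exponential. A slow orbit of (1.1) has an exact asymptotic speed, which is given by the cycles of the ordinary periodic projection method. Our main negative result is that this trichotomy cannot be made effective. As an instance of (1.1) ranges over a computable sequence of inconsistent rational problems, the indices of the terminating and of the slow instances can form any pair of disjoint recursively enumerable sets, and no other pair. Two polyhedra suffice, and so do half-spaces.

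The closest earlier results known to us are the following. Pang [12] obtained upper and lower rate estimates for Haugazeau's method in the consistent case. The orbits of relaxed projections onto finitely many polyhedra, without the operator $Q$, are bounded [3]. A contrast between the order $1/\sqrt n$ and geometric decay is familiar from von Neumann's algorithm for linear feasibility [6]. Theorem 3.2 is a counterpart, with a different normalization, of Pazy's theorem [13] on the limit of $T^nx/n$. Noncomputability results for block Gauss–Seidel methods appear in [4], in the different setting of computable analysis. Our constructions use two classical ideas: piecewise linear maps can simulate machines [9], [14], and linear contractions can be built from orthogonal projections in a larger space (see [11]).

Section 2 analyzes one step of the method, and the escape rates are derived in Section 3. Machines are encoded by cones in Section 4, and undecidability is established in Section 5. Except in Section 2 and Example 3.5, $\mathcal H$ is finite-dimensional. The distance to a set $C$ is $d_C$, $\zeta^+$ is the coordinatewise positive part of $\zeta$, and $x^*=x/\|x\|^2$ is the inverse of $x\ne0$ in the unit sphere. Since the algorithms commute with translations, we take $x_0=0$ in all proofs.

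## 2 The Haugazeau step

We need the following geometric form of the update.

**Proposition 2.1** *Let $x\ne0$ and $p\ne x$, and set*

$$R=\|x\|,\quad r=p-x,\quad \nu=r/\|r\|,\quad h=\langle p\mid\nu\rangle,\quad\theta=\langle x\mid\nu\rangle/R .$$

*Suppose that $h<R$. Then $H(0,x)\cap H(x,p)=\varnothing$ if and only if $\nu=-x/R$. Otherwise $|\theta|<1$ and*

$$x'=Q(0,x,p)=ax+br,\quad\text{where}\quad b=\frac1{1-\theta^2},\quad a=1-\frac{b\langle r\mid x\rangle}{R^2}>0.\tag{2.1}$$

*Moreover, with $R'=\|x'\|$:*

(i) $R'^2-R^2=\|x'-x\|^2=b\|r\|^2$ *and* $\|x'-p\|^2=b\theta^2\|r\|^2$.

(ii) $(aR/R')^2=(1-h^2/R'^2)/(1-\theta^2)$.

(iii) $x'=x+bp_\perp$ *and* $b=\|r\|^2/\|p_\perp\|^2$, *where* $p_\perp=p-\langle p\mid x\rangle x/R^2$.

*Proof.* The two half-spaces are $\{u\mid\langle u\mid x\rangle\ge R^2\}$ and $\{u\mid\langle u\mid\nu\rangle\ge h\}$, and $h=\theta R+\|r\|$. Hence $\theta<1$, and they are disjoint if $\theta=-1$.

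Now let $|\theta|<1$. Then $|h|<R$ and $a=b(1-\theta h/R)>0$. The point $ax+br$ lies on both boundary hyperplanes and is a positive combination of the inward normals, so it is the projection of $0$.

Item (iii) holds because $p_\perp$ is also the component of $r$ orthogonal to $x$. Item (i) follows from (iii), $x'-x\perp x$, and $x'-p\perp r$. Finally, the components orthogonal to $\nu$ in (2.1) give $R'^2-h^2=a^2R^2(1-\theta^2)$, which is (ii). □

**Proposition 2.2** *Let $C$ be a closed convex cone and let $x\ne0$. If $P_Cx=0$, then $Q(0,x,P_Cx)$ is undefined. Otherwise $Q(0,x,P_Cx)^*=P_C(x^*)$.*

*Proof.* Set $p=P_Cx$. The case $p=x$ is clear. If $p\ne x$, then $h=0$, and $\nu=-x/R$ if and only if $p=0$. For $p\neq0$, (2.1) gives $a=b=R^2/\|p\|^2$. Thus $x'=R^2p/\|p\|^2$ and $(x')^*=p/R^2=P_C(x^*)$. □

## 3 A gap in the escape rate

In this section $S_1,\dots,S_m$ are nonempty polyhedra with $S=\varnothing$. We denote by $K$ the intersection of their recession cones and set $\gamma=\max_i d_{S_i}(x_0)$.

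**Theorem 3.1** (Trichotomy) *For an arbitrary orbit of (1.2), exactly one of the following holds.*

(a) *The algorithm terminates.*

(b) *The orbit is infinite and* slow: $\sup_n d_K(x_n-x_0)<+\infty$ *and*
$$0<\varliminf\|x_n\|/\sqrt n\le\varlimsup\|x_n\|/\sqrt n<+\infty .$$

(c) *The orbit is infinite and* fast: $\varliminf\|x_n\|^{1/n}>1$.

*Moreover, (b) holds if and only if some iterate $x_N$ satisfies*

$$\|x_N-x_0\|>\gamma\quad\text{and}\quad x_N-x_0\notin K^\perp.\tag{3.1}$$

*Proof.* Set $q_n=P_{\mathrm i(n)}x_n$ and $p_n=x_n+\lambda_n(q_n-x_n)$. We use the notation of Proposition 2.1 for $(x_n,p_n)$, with a subscript $n$. If $r_n=0$, we put $h_n=\theta_n=0$ and $a_n=b_n=1$. The letter $C$ stands for positive constants independent of $n$.

Suppose $r_n\ne0$. Then $q_n$ minimizes $\langle\cdot\mid\nu_n\rangle$ over $S_{\mathrm i(n)}$, and $h_n\le\langle q_n\mid\nu_n\rangle$. Consequently

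$$h_n\le\gamma\quad\text{and}\quad(\forall v\in K)\ \ \langle r_n\mid v\rangle\ge0.\tag{3.2}$$

The minimizers form one of finitely many faces. Fixing a point in each face, we see that $|\langle q_n\mid\nu_n\rangle|\le C$.

Now set $D_n=(1+d_K(x_n)^2)^{1/2}$. Since $P_i0+K\subset S_i$, we have $d_{S_i}(x_n)\le\gamma+D_n$. Therefore

$$\|r_n\|\le CD_n\quad\text{and}\quad|\theta_n|R_n\le CD_n.\tag{3.3}$$

*Step 1: A lower bound on the progress.* Suppose that the orbit is infinite. By Fact 1.1 we may restrict attention to indices with $R_n>\gamma$, for which Proposition 2.1 applies. Set $\Delta_n=R_{n+M}^2-R_n^2$. Each set is used at one of the iterations $n,\dots,n+M-1$, and $\|r_j\|\le\|x_{j+1}-x_j\|$. Hence

$$\max_i d_{S_i}(x_n)\le\frac1\varepsilon\sum_{j=n}^{n+M-1}\|x_{j+1}-x_j\|\le\frac{\sqrt{M\Delta_n}}\varepsilon .$$

List the inequalities defining the sets as $\langle f_l\mid x\rangle\le\beta_l$, with $\|f_l\|=1$. By Farkas' lemma, $\max_l(\langle f_l\mid x\rangle-\beta_l)$ has a positive lower bound on $\mathcal H$, and hence so does $\max_id_{S_i}(x)$. Hoffman's error bound [8] for $K=\{x\mid(\forall l)\ \langle f_l\mid x\rangle\le0\}$ reads $d_K(x)\le C\max_l\langle f_l\mid x\rangle^+$. Thus $D_n\le C\max_id_{S_i}(x_n)$, and

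$$D_n^2\le C\Delta_n.\tag{3.4}$$

If $\varliminf D_n/R_n>0$, then (3.4) yields (c).

*Step 2: The case $\varliminf D_n/R_n=0$.* With $v=P_Kx_j$, (3.2) gives

$$d_K(p_j)^2\le\|x_j-v\|^2+2\langle r_j\mid p_j-v\rangle-\|r_j\|^2\le d_K(x_j)^2+2\gamma^2-\tfrac12\|r_j\|^2.$$

Suppose that $D_j\le tR_j$, with $t$ sufficiently small. By (3.3) and Proposition 2.1(i), $b_j\le2$ and $\|x_{j+1}-p_j\|\le CtD_j$. Therefore

$$D_{j+1}\le CD_j\quad\text{and}\quad D_{j+1}^2\le D_j^2+2\gamma^2-\tfrac14(R_{j+1}^2-R_j^2)+CtD_j^2,\tag{3.5}$$

with constants independent of $t$.

Let $\eta>0$ be small and suppose that $D_n\le\eta R_n$. Since $(R_j)$ is nondecreasing, induction shows that (3.5) holds for $n\le j<n+M$, with $t$ a fixed multiple of $\eta$, and that $D_j\le CD_n$ for these $j$. Summing, we get

$$D_{n+M}^2\le D_n^2+2M\gamma^2-\Delta_n/4+C\eta D_n^2 .$$

In view of (3.4), we can fix $\eta>0$ and $\kappa\in\,]0,1[$ such that

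$$D_n\le\eta R_n\quad\Rightarrow\quad D_{n+M}^2\le(1-\kappa)D_n^2+2M\gamma^2\le\max\{D_n^2,\,2M\gamma^2/\kappa\}.$$

Choose $n$ for which the last maximum is at most $\eta^2R_n^2$. The implication then applies at $n,n+M,n+2M,\dots$, so $(D_j)$ is bounded. By (3.3), $(r_j)$ is bounded and $\theta_j\to0$, whence $R_j^2=O(j)$. On the other hand, (3.4) gives $\inf_j\Delta_j>0$. Thus (b) holds.

*Step 3: The criterion (3.1).* If (b) holds, then $\|P_Kx_n\|\to+\infty$ and (3.1) follows.

Conversely, assume (3.1). Each $x_{n+1}$ is a nonnegative combination of the inward normals $x_n$ and $r_n$, so (3.2) gives $\langle x_n\mid v\rangle\ge0$ for all $n$ and all $v\in K$. Hence some $v\in K$ satisfies $\langle x_N\mid v\rangle>0$.

If $R_n>\gamma$ and $\langle x_n\mid v\rangle>0$, then (3.2) excludes $\nu_n=-x_n/R_n$, and $\langle x_{n+1}\mid v\rangle\ge a_n\langle x_n\mid v\rangle>0$. The orbit is therefore infinite, and $t_n=\langle x_n\mid v\rangle/R_n$ satisfies

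$$(\forall n\ge N)\quad 0<t_n\le\|v\|\quad\text{and}\quad t_{n+1}\ge(a_nR_n/R_{n+1})\,t_n.\tag{3.6}$$

Since $\theta_nR_n\le h_n\le\gamma$, we have $|h_n|\le\max\{\gamma,|\theta_n|R_n\}$. Proposition 2.1(ii) then gives

$$\frac{t_{n+1}^2}{t_n^2}\ge\Big(1-\frac{\gamma^2}{R_{n+1}^2}\Big)\frac{1-\theta_n^2R_n^2/R_{n+1}^2}{1-\theta_n^2}\ge\Big(1-\frac{\gamma^2}{R_{n+1}^2}\Big)\Big(1+\theta_n^2\Big(1-\frac{R_n^2}{R_{n+1}^2}\Big)\Big).$$

Suppose that (c) holds. The product of the first factors is positive and $(t_n)$ is bounded, so $\theta_n^2(1-R_n^2/R_{n+1}^2)\to0$. By (c), the ratio $R_{n+1}/R_n$ is bounded away from $1$ along a subsequence. Along it $\theta_n\to0$, and hence $\|r_n\|\le\gamma+|\theta_n|R_n=o(R_n)$. Proposition 2.1(i) now gives $R_{n+1}/R_n\to1$ along the same subsequence, which is absurd. Thus (b) holds. □

For (1.1) the slow case can be described exactly. A *cycle* is an $m$-periodic sequence $(z_n)$ such that $z_{n+1}=P_{(n\bmod m)+1}z_n$. Cycles exist for polyhedra. Indeed, a composition $T=P_m\cdots P_1$ of projectors always satisfies $T^nx-T^{n+1}x\to0$ [1]. Here $T$ is piecewise affine, so the range of $\mathrm{Id}-T$ is a finite union of polyhedra. It is thus closed and contains $0$.

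**Theorem 3.2** *Let $(x_n)$ be a slow orbit of (1.1) and let $(z_n)$ be any cycle. Then $x_n/\sqrt n$ converges to a vector $\bar v\in K$, and*

$$\|\bar v\|^2=\frac1m\sum_{j=0}^{m-1}\|z_{j+1}-z_j\|^2.\tag{3.7}$$

*Proof.* We keep the above notation and set $w_n=z_{n+1}-z_n$. For $v\in K$, the numbers $\langle w_n\mid v\rangle$ are nonnegative and sum to zero over a period. Hence they vanish, and $P_{\mathrm i(n)}(z_n+v)=z_{n+1}+v$. Set $\delta_n=d_K(x_n-z_n)$. Firm nonexpansiveness gives

$$d_K(p_n-z_{n+1})^2\le\delta_n^2-\|r_n-w_n\|^2 .$$

The sequences $(\delta_n)$, $(r_n)$, and $(\theta_nR_n)$ are bounded. Hence $b_n=1+O(1/n)$ and $\|x_{n+1}-p_n\|=O(n^{-1/2})$. It follows that

$$\|r_n-w_n\|^2\le\delta_n^2-\delta_{n+1}^2+O(n^{-1/2}).$$

Summation and the Cauchy–Schwarz inequality give

$$\sum_{j\le n}\|r_j-w_j\|=O(n^{3/4}),\quad\text{and therefore}\quad\sum_{n\ge1}\frac{\|r_n-w_n\|}{n}<+\infty.\tag{3.8}$$

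By Proposition 2.1(i), $R_n^2/n$ converges to the right-hand side of (3.7).

It remains to show that $x_n/R_n$ converges. Since $z_{n+1}\in S_{\mathrm i(n)}$, we have $\langle r_n\mid p_n\rangle\le\langle r_n\mid z_{n+1}\rangle$. Expanding (2.1) and Proposition 2.1(i), we obtain

$$\begin{aligned}\ln\frac{a_nR_n}{R_{n+1}}&=\frac{\|r_n\|^2-2\langle r_n\mid p_n\rangle}{2R_n^2}+O(n^{-2})\\&\ge\frac{\|z_{n+1}-r_n\|^2-\|z_{n+1}\|^2}{2R_n^2}+O(n^{-2})\\&=\frac{\|z_n\|^2-\|z_{n+1}\|^2}{2R_n^2}+O\Big(\frac{\|r_n-w_n\|}n+\frac1{n^2}\Big).\end{aligned}$$

Call the last expression $c_n$. The series $\sum c_n$ converges, by Dirichlet's test and (3.8).

Fix $v\in K$. Either $\langle x_n\mid v\rangle=0$ for all large $n$, or (3.6) holds for some $N$. In the latter case $\ln t_n-\sum_{N\le j<n}c_j$ is nondecreasing and bounded above. In both cases $\langle x_n/R_n\mid v\rangle$ converges. Any two cluster points of $(x_n/R_n)$ thus lie in $K$ and have a difference orthogonal to $K$, so they coincide. □

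**Remark 3.3** For $m=2$, a cycle is a pair of nearest points [5], so $\|\bar v\|$ is the distance between $S_1$ and $S_2$. Theorems 3.1 and 3.2 also hold for finite intersections of half-spaces in any Hilbert space, because the orbit stays in $x_0$ plus the span of the normals.

**Example 3.4** In $\mathbb R^2$, take $x_0=0$, $S_1=[1,+\infty[^2$, and $S_2=\mathbb R\times\,]-\infty,0]$. Then (1.1) gives $x_{2n-1}=(\xi_n,1)$ and $x_{2n}=(\xi_{n+1},0)$, where $\xi_1=1$ and $\xi_{n+1}=\xi_n+1/\xi_n$. Hence $x_n/\sqrt n\to(1,0)$.

For general sets in Hilbert space there is no gap.

**Example 3.5** Fix $\alpha>0$ and let $\mu$ be the probability measure on $]0,1[$ with density $(-\ln t)^{2\alpha-1}/\Gamma(2\alpha)$. In $L^2(\mu)^2$, set

$$U=\{(f,0)\mid f\in L^2(\mu)\},\quad V=\{(\sqrt t\,f,\sqrt{1-t}\,f)\mid f\in L^2(\mu)\},\quad e=(1,0).$$

The sets $S_1=U\cap H(0,e)$ and $S_2=V$ are disjoint. Let $y_1=e$, $y_2=P_Vy_1$, $y_3=P_Uy_2$, and so on. Then $\|y_n\|^2=\int t^{n-1}d\mu=n^{-2\alpha}$. For $n\geq1$,

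$$\langle P_Uy_{2n}^*\mid e\rangle=\int t^nd\mu\Big/\int t^{2n-1}d\mu\ge1,$$

so $P_{S_1}y_{2n}^*=P_Uy_{2n}^*$. By Proposition 2.2, the orbit of (1.1) from $x_0=0$ is $x_n=y_n^*$. Thus $\|x_n\|=n^\alpha$ for every $n\geq1$.

## 4 Register machines and polyhedral cones

A register machine has finitely many states and finitely many registers $c_j\in\mathbb N$. A nonfinal state $s$ acts on one register $c_{j(s)}$ and is of one of two kinds.

- An *increment* adds $1$ to the register and passes to a state $s'$.
- A *test* subtracts $1$ and passes to $s'$ if the register is positive, and passes to $s''$ otherwise.

These machines compute all partial recursive functions [10].

Fix disjoint recursively enumerable sets $E_1,E_2\subset\mathbb N$. There is then a machine with a nonfinal initial state $s_0$ and final states $f_1,f_2$ which, started with registers $(k,0,\dots,0)$, reaches $f_i$ if and only if $k\in E_i$. We may assume that it empties its registers before entering $f_1$.

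Consider the space $\mathbb R^d$ of vectors $\zeta=(\tau,c,\sigma,\alpha,\beta)$, where $\tau$ is a scalar, $c$ is indexed by the registers, $\sigma$ and $\alpha$ by the states, and $\beta$ by the tests. Define an integer matrix $A\colon\zeta\mapsto\tilde\zeta$ by

$$\begin{aligned}&\tilde\tau=\tau-\alpha_{f_1},\qquad\tilde\alpha=\sigma,\qquad\tilde\beta_s=\sigma_s-c_{j(s)},\\&\tilde\sigma=\sum_{s\text{ increment}}\alpha_se_{s'}+\sum_{s\text{ test}}\big((\alpha_s-\beta_s)e_{s'}+\beta_se_{s''}\big),\\&\tilde c=c+\sum_{s\text{ increment}}\alpha_se_{j(s)}-\sum_{s\text{ test}}(\alpha_s-\beta_s)e_{j(s)} .\end{aligned}$$

Write $\varphi(\zeta)=\sigma_{f_2}$. Given $k\in\mathbb N$, set

$$\zeta_0=(1,ke_1,e_{s_0},0,0)\quad\text{and}\quad\zeta_{n+1}=(A\zeta_n)^+ .$$

Let $N\ge1$ be the first index such that $\zeta_N=0$ or $\varphi(\zeta_N)\ne0$, with $N=+\infty$ if there is none.

**Proposition 4.1**

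(i) *If $k\in E_1$, then $N<+\infty$ and $\zeta_N=0$. If $k\in E_2$, then $N<+\infty$ and $\varphi(\zeta_N)=1$. Otherwise $N=+\infty$.*

(ii) *For $n<N$, the coordinate $\tau$ of $\zeta_n$ equals $1$, and $\langle\zeta_n\mid\zeta_0\rangle\ge4^{-n}\|\zeta_0\|^2$.*

*Proof.* One step maps $(1,c,e_s,0,0)$ to $(1,c,0,e_s,\beta)$, where $\beta=e_s$ if $s$ tests an empty register and $\beta=0$ otherwise. If $s$ is nonfinal, a second step produces the encoding of the next configuration. If $s=f_1$ and $c=0$, it produces $0$. This proves (i) and the assertion on $\tau$.

The first register loses at most $1$ per step, so $\langle\zeta_n\mid\zeta_0\rangle\ge1+k(k-n)^+$ for $n<N$. Moreover $\|\zeta_0\|^2=2+k^2$. The inequality in (ii) is trivial for $n=0$. For $1\le n<k$ it follows from $4^n(k-n)\ge k$, and for $n\ge\max\{1,k\}$ from $4^n\ge2+n^2$. □

Next, choose a rational $\eta>0$ so small that $B=\eta(A-\mathrm{Id})$ has norm less than $1$ and

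$$\chi=\frac{\eta^2}{2(1+\eta^2)}\quad\text{satisfies}\quad\chi\|A\|\le\chi\|A\|^2\le5^{-4}.\tag{4.1}$$

There is a rational $\ell\times d$ matrix $G$ with $B^\top B+G^\top G=\mathrm{Id}$. To obtain it, diagonalize the positive definite form $\mathrm{Id}-B^\top B$ over $\mathbb Q$ and write each diagonal entry as a sum of rational squares.

In $Z=\mathbb R^d\times\mathbb R^d\times\mathbb R^\ell\times\mathbb R$, identify $\zeta\in\mathbb R^d$ with $(\zeta,0,0,0)$, put $v=(0,0,0,1)$, and define the rational polyhedral cones

$$\begin{aligned}C_1&=\{(\zeta,B\zeta,G\zeta,\xi)\},&C_2&=\{(\eta\zeta,\zeta,0,\xi)\mid\zeta\ge0\},\\C_3&=\{(\zeta,0,0,\xi)\},&C_4&=\{(\zeta,\zeta',\zeta'',\xi)\mid\xi\ge\varphi(\zeta)\}.\end{aligned}$$

Here $C_1$ and $C_3$ are subspaces, and the four cones intersect in $\mathbb R_+v$.

**Proposition 4.2** *Let $\zeta\in\mathbb R^d$.*

(i) *$P_{C_3}P_{C_2}P_{C_1}\zeta=\chi(A\zeta)^+$, and the intermediate projections are orthogonal to $v$.*

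(ii) *If $\varphi(\zeta)=0$, then $P_{C_4}\zeta=\zeta$. If $\varphi(\zeta)>0$, then $\langle P_{C_4}\zeta\mid v\rangle>0$.*

*Proof.* Since $\zeta\mapsto(B\zeta,G\zeta)$ is an isometry, $P_{C_1}\zeta=\frac12(\zeta,B\zeta,G\zeta,0)$. The projection of this point onto $C_2$ is $(\eta y,y,0,0)$, where

$$y=\frac{(\eta\zeta+B\zeta)^+}{2(1+\eta^2)}=\frac{\eta(A\zeta)^+}{2(1+\eta^2)}.$$

This gives (i). Item (ii) follows from the formula for the projection onto a half-space. □

## 5 Undecidability of the trichotomy

An *instance* consists of a rational point $x_0$ and finitely many nonempty polyhedra with empty intersection, each given by rational inequalities. A sequence of instances indexed by $k\in\mathbb N$ *realizes* $(E_1,E_2)$ if, on instance $k$, the orbit of (1.1) terminates for $k\in E_1$, is slow for $k\in E_2$, and is fast otherwise.

**Theorem 5.1** *For disjoint sets $E_1,E_2\subset\mathbb N$, the following are equivalent.*

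(i) *$E_1$ and $E_2$ are recursively enumerable.*

(ii) *Some computable sequence of instances realizes $(E_1,E_2)$.*

(iii) *$(E_1,E_2)$ is realized by instances with $x_0=0$, $S_1=H(0,a+ka')$, and half-spaces $S_2,\dots,S_m$.*

(iv) *$(E_1,E_2)$ is realized by instances with $x_0=0$, $m=2$, $S_1=Y\cap H(0,a+ka')$, and $S_2=X$, where $Y$ is a rational polyhedral cone.*

*In (iii) and (iv), the space, the integer vectors $a,a'$, and the sets $S_2,\dots,S_m,X,Y$ do not depend on $k$.*

Clearly (iii) and (iv) each imply (ii). To see that (ii) implies (i), note that the projection of a rational point onto a rational polyhedron is rational and computable. Moreover, $Q$ and the termination test are given by rational formulas [2, Algorithm 3.2]. The orbit can therefore be computed exactly. Condition (3.1) can be tested at each iterate, since $\gamma^2$ is rational and membership in $K^\perp$ is decided by linear programming. By Theorem 3.1, $E_1$ and $E_2$ are recursively enumerable.

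We now assume (i) and use the objects of Section 4 to prove (iii) and (iv).

### 5.1 Half-spaces

*Proof of* (i) ⇒ (iii). A rational subspace is an intersection of hyperplanes with pairwise orthogonal rational normals. Its projector is the product of their projectors, and each of these is the product of two half-space projectors. The cone $C_2$ is cut out of its span by $d$ half-spaces whose normals $(\eta e_j,e_j,0,0)$ are pairwise orthogonal and lie in that span.

We can therefore list rational half-spaces $S_2,\dots,S_m$ of $Z$, each with $0$ on its boundary, such that

$$P_m\cdots P_2=P_{C_4}P_{C_3}P_{C_2}P_{C_1}\quad\text{and}\quad S_2\cap\dots\cap S_m=\mathbb R_+v .$$

Take $S_1=H(0,\zeta_0)$, noting that $\zeta_0$ is affine in $k$. Since $\zeta_0\perp v$, we have $S=\varnothing$ and $v\in K$. Furthermore $x_1=\zeta_0$ and $\gamma=\|\zeta_0\|$. We claim that

$$(\forall n<N)\quad x_{mn+1}^*=\chi^n\zeta_n/\|\zeta_0\|^2.\tag{5.1}$$

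Suppose that this holds at $n-1$, where $1\le n\le N$. By Propositions 2.2 and 4.2, the algorithm terminates during the next $m-1$ iterations if $\zeta_n=0$. Otherwise

$$x_{mn}^*=\chi^nP_{C_4}\zeta_n/\|\zeta_0\|^2.\tag{5.2}$$

If $n<N$, then $P_{C_4}\zeta_n=\zeta_n$. Moreover, (4.1) and Proposition 4.1(ii) give

$$\chi^n\|\zeta_n\|^2\le4^{-n}\|\zeta_0\|^2\le\langle\zeta_n\mid\zeta_0\rangle ,$$

which says that $x_{mn}\in S_1$. Hence $x_{mn+1}=x_{mn}$, and (5.1) follows by induction.

If $k\in E_1$, the algorithm thus terminates. If $k\in E_2$, then (5.2) gives $\|x_{mN}\|>\gamma$ and $\langle x_{mN}\mid v\rangle>0$, so the orbit is slow by Theorem 3.1. In the remaining case (5.1) holds for all $n$, and the orbit is fast by (4.1). □

### 5.2 Two polyhedra

The four cones must now be operated by two sets. One set will advance a clock. The other will be a single cone which, depending on the position of the clock, acts as $C_1$, $C_2$, $C_3$, or $C_4$.

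Let $\mathcal H=\mathbb R^5\times Z$, let $e_0,\dots,e_4$ now denote the canonical basis of $\mathbb R^5$, and put $u_s=e_0+e_s$ for $s\in\{1,2,3,4\}$. When $s=4$, the index $s+1$ means $1$. With $e_\tau\in\mathbb R^d$ the unit vector of the coordinate $\tau$, set

$$g_1=g_2=g_3=0,\qquad g_4=\tfrac12(e_\tau,-Be_\tau,-Ge_\tau,0)\in Z .$$

Then $g_4\perp C_1$, $\|g_4\|^2=1/2$, and $\langle g_4\mid\zeta\rangle=\tau/2$ for $\zeta\in\mathbb R^d$. Let $W\subset Z$ be a full-dimensional rational cube centered at $0$ and contained in the ball of radius $1/2$. Define

$$q_0=2u_4,\qquad q_s=2u_s+e_{s+1}+g_s\quad(1\le s\le4),$$

$$X=\operatorname{conv}\{q_0,\dots,q_4\}+\mathbb R_+v,\qquad Y=\mathbb R_+v+\sum_{s=1}^4\mathbb R_+\big(u_s+(C_s\cap W)\big).$$

Both sets are rational polyhedra, and $Y$ is a cone.

**Proposition 5.2** *The following holds for every sufficiently large integer $L$. Let $x=\rho u_s+w$, where $w\in Z$, $w\perp v$, and $\rho\ge L(1+\|w\|)$. If $s=4$, assume also that $\langle g_4\mid w\rangle\ge3/2$. Then $x'=Q(0,x,P_Xx)$ and $x''=Q(0,x',P_Yx')$ are defined, and:*

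(i) *$P_Yx'\in\hat\rho\,(u_{s+1}+W)$ for some $\hat\rho\ge\rho^2/2$.*

(ii) *$x''=\rho'u_{s+1}+tP_{C_{s+1}}(-w)$, where $\rho'\ge\rho^2$ and $3\le t\rho/\rho'\le5$.*

*Proof.* All limits are taken as $L\to+\infty$ and are uniform over the admissible $x$. Thus $\rho\to+\infty$ and $w/\rho\to0$.

We first show that $P_Xx=q_s$. We have $\langle v\mid x-q_s\rangle=0$. For $j\ne s$ and $(j,s)\ne(0,4)$,

$$\rho^{-1}\langle q_j-q_s\mid x-q_s\rangle\to\langle q_j-q_s\mid u_s\rangle\le-1 .$$

In the excepted case, $\langle q_0-q_4\mid x-q_4\rangle=3/2-\langle g_4\mid w\rangle\le0$. Hence $P_Xx=q_s$ for large $L$.

For large $L$ we have $\|q_s\|<\|x\|$, and $q_s$ is not collinear with $x$. Proposition 2.1(iii) therefore applies, with $p_\perp\to e_{s+1}+g_s$. It gives $x'=by$, where

$$y=e_{s+1}+(2-\kappa)u_s+g_s-\frac\kappa\rho w,\qquad\kappa=\frac{\rho\langle q_s\mid x\rangle}{\|x\|^2}-\frac\rho b .$$

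Moreover

$$\frac b{\rho^2}\to\frac2{\|e_{s+1}+g_s\|^2}\ge\frac43\quad\text{and}\quad\kappa\to2 .$$

Now set

$$\mu=\frac{\langle y\mid u_{s+1}\rangle}2=\frac{3-\kappa}2,\qquad\tilde w=P_{C_{s+1}}\Big(g_s-\frac\kappa\rho w\Big)=\frac\kappa\rho P_{C_{s+1}}(-w),\qquad\pi=\mu u_{s+1}+\tilde w .$$

Since $\mu\to1/2$ and $\tilde w\to0$, we have $\tilde w/\mu\in C_{s+1}\cap W$ for large $L$, so $\pi\in Y$.

The component of $y-\pi$ in $\mathbb R^5$ is orthogonal to $u_{s+1}$. Its component in $Z$ is orthogonal to $\tilde w$ and lies in the polar cone of $C_{s+1}$. Thus $y-\pi$ is orthogonal to $\pi$, and it has a nonpositive scalar product with $v$ and with every point of $u_{s+1}+C_{s+1}$. Furthermore,

$$y-\pi\to\tfrac12(e_{s+1}-e_0)+g_s .$$

For $j\ne s+1$, the scalar product of this limit with any point of $u_j+W$ is at most $-\frac12+\frac1{2\sqrt2}<0$. Hence $y-\pi$ lies in the polar cone of $Y$ for large $L$, and $P_Yy=\pi$.

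Consequently $P_Yx'=b\pi$, and (i) holds with $\hat\rho=b\mu$. By Proposition 2.2, $x''=b\|y\|^2\pi/\|\pi\|^2$. This has the form stated in (ii), with

$$\frac{\rho'}{\rho^2}=\frac{b\mu\|y\|^2}{\rho^2\|\pi\|^2}\to2\quad\text{and}\quad\frac{t\rho}{\rho'}=\frac\kappa\mu\to4 .\qquad\square$$

*Proof of* (i) ⇒ (iv) *in Theorem 5.1.* Fix $L\ge1/\chi$ as in Proposition 5.2, so large that $W$ contains the ball of radius $1/L$. It does not depend on $k$. Set

$$\rho_0=750L(k+2),\qquad\bar x=\rho_0u_4+3\zeta_0,\qquad S_1=Y\cap H(0,\bar x),\qquad S_2=X .$$

The vector $\bar x$ has the form $a+ka'$. Since $\|\zeta_0\|\le k+2$, it lies in $\rho_0(u_4+(C_4\cap W))\subset Y$. Hence $x_1=P_10=\bar x$. Since $\bar x\perp v$ and $\|q_j\|<4<\|\bar x\|$, we have $S_1\cap S_2=\varnothing$, $v\in K$, and $\gamma=\|\bar x\|\le3\rho_0/2$.

Whenever Proposition 5.2 is applied with $\rho\ge\rho_0$, its item (i) gives

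$$\langle P_Yx'\mid\bar x\rangle\ge\frac{\rho_0^2}2\,\rho_0\Big(1-\frac14\Big)\ge\|\bar x\|^2 .$$

Then $P_1x'=P_Yx'$, so the proposition describes two consecutive iterations of (1.1).

We claim that, for every finite $n\le N$,

$$x_{8n+1}=\rho_nu_4+t_nP_{C_4}\zeta_n,\quad\text{where}\quad\rho_n\ge\rho_0^{16^n},\quad t_n\ge3,\quad\frac{t_n\|\zeta_n\|}{\rho_n}\le\frac1{250L}.\tag{5.3}$$

This holds for $n=0$. Suppose that it holds for some $n<N$. Then $P_{C_4}\zeta_n=\zeta_n$, and $\langle g_4\mid t_n\zeta_n\rangle\ge3/2$ by Proposition 4.1(ii).

Apply Proposition 5.2 successively with $s=4,1,2,3$. Each application multiplies $\|w\|/\rho$ by at most $5$, so each of the four inputs satisfies $\|w\|\le\rho/(2L)$ and $\rho\ge2L$. Each is also orthogonal to $v$, by Proposition 4.2(i). The four applications are thus legitimate.

Since $P_{C_1}$ and $P_{C_3}$ are linear, the changes of sign cancel in pairs. Writing $T$ for the product of the four factors $t$, we obtain

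$$x_{8n+9}=\rho_{n+1}u_4+Tt_nP_{C_4}P_{C_3}P_{C_2}P_{C_1}\zeta_n=\rho_{n+1}u_4+\chi Tt_nP_{C_4}\zeta_{n+1},$$

with $\rho_{n+1}\ge\rho_n^{16}$ and $1/\chi\le T\le5^4\rho_{n+1}/\rho_n$. Set $t_{n+1}=\chi Tt_n\ge t_n$. By (4.1),

$$\frac{t_{n+1}\|\zeta_{n+1}\|}{\rho_{n+1}}\le5^4\chi\|A\|\,\frac{t_n\|\zeta_n\|}{\rho_n}\le\frac1{250L},$$

which proves (5.3). There are now three cases.

- If $k\in E_1$, then $x_{8N+1}=\rho_Nu_4$. Since $\langle q_j-q_0\mid u_4\rangle\le0$ for all $j$, its projection onto $X$ is $2u_4$. By Proposition 2.1 the algorithm terminates.
- If $k\in E_2$, then $\|x_{8N+1}\|>\gamma$ and $\langle x_{8N+1}\mid v\rangle>0$. By Theorem 3.1 the orbit is slow.
- Otherwise (5.3) holds for all $n$, and the orbit is fast. □

### 5.3 Consequences

**Corollary 5.3** *Consider Algorithm (1.1) on instances with two polyhedra, or on instances made of half-spaces, in a suitable fixed dimension.*

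(i) *For any two of the alternatives in Theorem 3.1, no algorithm decides which one occurs, even under the promise that one of the two does.*

(ii) *No total computable function of the instance bounds the length of all terminating orbits. The same is true of the first index at which a slow orbit satisfies (3.1).*

*Proof.* Let $E$ be recursively enumerable and not recursive. Apply Theorem 5.1 to $(E,\varnothing)$, to $(\varnothing,E)$, and to a recursively inseparable pair of recursively enumerable sets. Adding unconstrained coordinates places the three families in one space, and (i) follows. A bound as in (ii) would allow us to decide $E$ by computing finitely many iterates. □

**Remark 5.4** The number of sets in Theorem 5.1(iv) is optimal, since one nonempty set is never inconsistent. Projectors are resolvents of normal cone operators. Hence termination, which is impossible for one maximal monotone operator [2, Cor. 6.2], is already undecidable for two in the setting of [2, Cor. 6.1].
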